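# The Price of Few Retrainings and Capped Weights in Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data subset selection can save when the learner is a black-box empirical risk minimizer, at most $R$ models are trained, and example weights lie in $[1,u]$. Consider classes of at most $N$ hypotheses with best-in-class loss at most $\eta\le 1/2$ and label-aware disagreement coefficient at most $\theta$, where $\theta\ge2$. Assume that the loss ranges over all of $[0,1]$ and that the subset size $m$ lies between $C\eta^{-3}\ln N$ and $N^{1/3}$. We prove that the minimax expected excess risk is

$$\Theta\Big(\sqrt{\kappa\,\eta\ln N/m}\Big),\qquad \kappa=\min\Big\{1,\ \theta\eta+\frac{\theta}{R}+\frac1u\Big\}.$$

Uniform sampling corresponds to $\kappa=1$, so the worst-case saving grows at most linearly with the number of trained models and with the weight cap. A streaming algorithm that samples by the largest loss of the models trained so far attains the bound, without a version space. The term $\theta/R$ is also necessary for the 0-1 loss, provided that $\theta\geq 3$, $R\le1/\eta$, and all training sets count toward the budget.

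## 1 Introduction

Subset selection replaces a large labeled dataset by a small weighted one and hands it to an unchanged training procedure. Many practical methods do this in rounds: they train a model, use it to score examples, and train again. They limit the number of rounds because training is expensive, and they cap the weights because large weights destabilize it.

The IWeS algorithm of Citovsky et al. (2023) has this form. Its guarantees are proved for an idealized relative, IWeS-V, which has neither limit. IWeS-V uses uncapped weights and solves an optimization problem over a version space for every example. From $T$ examples it keeps $\tilde O(\theta_S(L(h^*)T+\sqrt T))$ and reaches excess risk $\tilde O(1/\sqrt T)$, where $\theta_S$ is a disagreement coefficient that uses the labels.

This leaves three questions. How far can the bound be improved? How much of it survives when a few trained models replace the version space? What does the cap cost? Lower bounds from active learning do not answer them, because those bounds rely on labels being hidden.

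We answer the three questions with one formula, tight up to absolute constants in the parameter range given in the abstract. Our contributions are the following.

1. We give **Env**elope **S**ampling (EnvS), which accesses a finite class only through weighted empirical risk minimization (ERM). For large enough $T$, it keeps $O(\kappa T)$ examples over all its rounds and has expected excess risk $O(\sqrt{\eta\ln N/T})$. This is the bound enjoyed by ERM on all $T$ examples.
2. For losses with range $[0,1]$, we prove that each term of $\kappa$ is necessary. The terms $\theta\eta$ and $1/u$ remain even if the selector knows the distribution and the class and uses biased weights. The term $\theta/R$ remains even if every model but the last is trained on unlimited data.
3. For the 0-1 loss with $\theta\ge3$ and $R\le1/\eta$, we show that the dependence on $R$ is unchanged when every training set is charged.

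All results concern worst-case expected risk with an exact minimizer. We report no experiments and have not optimized constants.

### 1.1 Related Work

**Importance weighting.** IWeS-V descends from IWAL (Beygelzimer et al., 2009) and its refinement by Cortes et al. (2019). The closest rule to ours is that of Mineiro and Karampatziakis (2013), who sample in proportion to the loss of one pilot model, with a floor on the probability. EnvS iterates their rule and remembers every pilot. It can also be viewed as learning the envelope used in sensitivity sampling (Langberg and Schulman, 2010).

For the 0-1 loss, Dasgupta et al. (2007) and Huang et al. (2015) reach excess risk $\epsilon$ with leading term $\tilde O(\theta\eta^2\ln N/\epsilon^2)$ by training on imputed labels. The latter also build their probabilities from a list of classifiers returned by an oracle. We know of no earlier lower bound relating subset size to the number of models or to the cap.

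**Limits of selection.** Hanneke et al. (2025) ask which risks are attainable by the best small subset for a fixed ERM, in classification and in convex problems. Inane et al. (2026) show that competing with the best subset can require a large validation set. Kolossov et al. (2023) compare biased and unbiased schemes in parametric models. Our selectors know the distribution, so the obstacles we identify do not come from estimating it.

**Techniques.** Random zero-one games have no sparse near-optimal strategies (Freund, 1995; Klein and Young, 2015). Lemma A.3 is a version of this known fact, and we build three hard instances from it. Hiding hypotheses from an optimization oracle is a standard idea; see Hazan and Koren (2016) and Attias et al. (2026) for online learning. Our upper bound applies Lindeberg replacement to the soft maximum, as in Chernozhukov et al. (2013), but compares two sample sizes directly.

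## 2 The EnvS Algorithm

Write $z=(x,y)\sim\mathcal D$, $\ell_h(z)=\ell(h(x),y)\in[0,1]$ and $L(h)=\mathbb E\,\ell_h(z)$. The class $\mathcal H$ is a finite ordered list, and $h^*$ minimizes $L$ over it. With $\rho(f,g)=\mathbb E|\ell_f-\ell_g|$, the coefficient of Citovsky et al. (2023) is

$$\theta_S=\sup_{r>0}\frac1r\,\mathbb E\Big[\max_{h:\,\rho(h,h^*)\le r}|\ell_h(z)-\ell_{h^*}(z)|\Big].$$

Throughout, fix $0<\eta\le1/2$, $\theta\ge2$ and $N\ge2$, and put $d=\ln N$. An *instance* is a pair $(\mathcal D,\mathcal H)$ with $|\mathcal H|\le N$, $L(h^*)\le\eta$ and $\theta_S\le\theta$. Given a finite list $S$ of positively weighted examples, the *trainer* returns the first minimizer in $\mathcal H$ of $\sum_{(z,w)\in S}w\,\ell_h(z)$.

> **Algorithm 1: Envelope Sampling (EnvS)**
>
> **Input:** floor $\tau\in(0,1]$, number of pilots $K\ge1$, pilot length $n$, and a stream of $T=37Kn$ i.i.d. examples.
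>
> 1. Set $p_1\equiv\tau$.
> 2. For $r=1,\dots,K+1$:
>    - Read $n$ new examples if $r\le K$, and $36Kn$ new examples if $r=K+1$.
>    - Independently put each one into $S_r$ with probability $p_r(z)$ and weight $1/p_r(z)$.
>    - Train $f_r$ on $S_r$, and set $p_{r+1}=\max\{p_r,\ell_{f_r}\}$.
> 3. Return $S_{K+1}$ and $f_{K+1}$.

EnvS trains $K+1$ models and uses weights in $[1,1/\tau]$. It enforces the cap by a floor on the probabilities, so its loss estimates remain unbiased.

The pilots put overfitting to use. ERM on a small sample tends to return a model whose losses fall where the sampler rarely looks, and EnvS then raises the probability there. The disagreement coefficient bounds the total probability that can be added in this way. After enough pilots, little room for overfitting remains.

## 3 Theoretical Guarantees

We compare EnvS with a much larger family of procedures. All proofs are in Appendix A.

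**Definition 3.1.** Let $m,R\ge1$ be integers and let $u\in[1,\infty]$. An *$(m,R,u)$-selector* is a randomized procedure that knows $\mathcal D,\eta,\theta,N$ but not $\mathcal H$. It calls the trainer adaptively at most $R$ times, on weighted lists of examples from the support of $\mathcal D$, and sees each returned function in full. Its last call is its output $S$. On every instance, $S$ has weights in $[1,u]$ and $\mathbb E|S|\le m$, counting repeated examples with multiplicity. Its *excess risk* is $\mathbb E L(f)-L(h^*)$, where $f$ is the reply to the last call.

The earlier calls may have any size and any weights. Since $\mathcal D$ is known, a selector can simulate a pool or a stream of any length.

### 3.1 Generalization bound

**Theorem 3.1.** *Suppose that $\theta/(2\tau)\le K\le N$ and $n\ge d/(\tau^2\eta)$. On every instance, EnvS satisfies*

$$\mathbb E L(f_{K+1})-L(h^*)\le 67\sqrt{\frac{\eta d}{T}},\qquad \mathbb E\sum_{r=1}^{K+1}|S_r|\le(\tau+12\theta\eta)\,T.$$

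When $\theta\eta\le1$, we may take $\tau=\theta\eta$. Then $O(1/\eta)$ trained models, however large $T$ is, give the sampling rate $O(\theta\eta T)$ of IWeS-V, with an additional factor $\sqrt\eta$ in the risk bound.

The main difficulty is that the pilots control the variance only of the hypotheses they return. The final ERM may choose any of the others. Lemma A.1 bridges this gap by showing that little overfitting on a small sample implies small excess risk on a larger one.

### 3.2 Sampling rate bounds

Call the loss *full-range* if, for some label $y_0$, the map $\ell(\cdot,y_0)$ takes every value in $[0,1]$. Examples are the squared and absolute losses on $[0,1]$, and clipped, normalized cross-entropy. We work in the range

$$C_0\,\eta^{-3}\ln N\ \le\ m\ \le\ N^{1/3},\tag{1}$$

where $C_0$ is a sufficiently large absolute constant. Some upper limit is needed: by Carathéodory's theorem, $N+1$ weighted examples reproduce all risks under a finitely supported distribution. Below, $c$ and $C$ are positive absolute constants.

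**Theorem 3.2.** *Assume (1) and a full-range loss. Let $\kappa'$ be any of*

$$\text{(a) }\min\{1,\theta\eta\},\qquad\text{(b) }1/u,\qquad\text{(c) }\min\{1,\theta/R\}.$$

*Every $(m,R,u)$-selector has excess risk at least $c\sqrt{\kappa'\eta d/m}$ on some instance. Parts (a) and (b) hold even if the selector is given $\mathcal H$.*

In (a), many slightly suboptimal hypotheses have scattered losses inside one region, and no sparse weighting rules them all out. In (b), one further hypothesis forces most of the weight outside that region, which takes many examples when weights are capped. In (c), there are many more hidden regions than calls, and each call reveals at most one.

**Theorem 3.3 (main result).** *Assume (1) and a full-range loss, and let $\kappa=\min\{1,\theta\eta+\theta/R+1/u\}$. Then*

$$c\sqrt{\frac{\kappa\eta\ln N}{m}}\ \le\ \inf_{(m,R,u)\text{-selectors}}\ \sup_{\text{instances}}\ \big(\mathbb EL(f)-L(h^*)\big)\ \le\ C\sqrt{\frac{\kappa\eta\ln N}{m}}.$$

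*The upper bound holds for every loss with values in $[0,1]$. It needs only a stream from $\mathcal D$, and its calls together contain at most $m$ examples in expectation.*

The table gives the leading term of the subset size needed for excess risk $\epsilon$, in units of $(\ln N)/\epsilon^2$. We omit logarithmic factors from the earlier high-probability bounds, and read the accuracy of Enhanced-IWeS-V from its version-space slack.

| Method | Subset size |
|---|---|
| Uniform sampling | $\eta$ |
| Mineiro and Karampatziakis (2013), pilot of loss $O(\eta)$ | $\eta$ |
| IWeS-V | $\theta\eta$ |
| Enhanced-IWeS-V | $\theta^2\eta^2$ |
| Optimum in range (1), unrestricted $R$ and $u$ | $\min\{\eta,\theta\eta^2\}$ |
| Optimum in range (1), given $R$ and $u$ | $\kappa\eta$ |

Suppose that $\theta\eta$ is small. The bound for IWeS-V can then be improved by a factor $1/\eta$ and the enhanced bound by a factor $\theta$, and neither can be improved further. Reaching the optimum requires $R=\Omega(1/\eta)$ and $u=\Omega(1/(\theta\eta))$.

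The theorem also quantifies the value of weights. With $u=1$, no selector improves on the worst-case rate of uniform sampling, even if $\theta=2$ and $\mathcal H$ is known. Under the same bound on $\theta_S$, unrestricted weights save a factor of order $1/\eta$.

The 0-1 loss behaves differently when $\mathcal H$ is known. Sampling only examples on which $h^*$ is correct gives excess risk $O(d/m)$ by the usual $\epsilon$-net argument (compare Hanneke et al., 2025). The cost of having few models nevertheless persists.

**Theorem 3.4.** *Consider binary classification with the 0-1 loss. Assume (1), $\theta\ge3$ and $R\le1/\eta$. Among $(m,R,\infty)$-selectors whose calls together contain at most $m$ examples in expectation, the minimax excess risk is*

$$\Theta\Big(\sqrt{\min\{1,\theta/R\}\,\eta\ln N/m}\Big).$$

## 4 Conclusion

For full-range losses and budgets in range (1), subset selection needs a fraction $\Theta(\min\{1,\theta\eta+\theta/R+1/u\})$ of the data that uniform sampling needs in the worst case. The disagreement coefficient, the number of trained models and the weight cap each impose a separate limit, and sampling by the envelope of past losses meets all three at once. Smaller budgets remain open, as does the 0-1 loss with more than $1/\eta$ calls.

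# Supplementary Material

## A Proofs of Theoretical Guarantees

### A.1 Proofs for Section 3.1

Fix a function $p$ with values in $[\tau,1]$. For $z\sim\mathcal D$ and $Q\sim\mathrm{Bernoulli}(p(z))$, let $Y_h=Q\ell_h(z)/p(z)$. Then $0\le Y_h\le1/\tau$, $\mathbb EY_h=L(h)$, and

$$V_p(h):=\mathbb EY_h^2=\mathbb E[\ell_h^2/p]\le L(h)/\tau.$$

Let $\hat L_n$ be the average of $n$ independent copies of the vector $(Y_h)_h$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, every $\lambda>0$ satisfies

$$\mathbb E\exp\Big(\lambda n\big(L(h)-\hat L_n(h)\big)-n\lambda^2V_p(h)/2\Big)\le1.\tag{2}$$

We use the maximal inequality: if $\mathbb Ee^{U_i}\le1$ for $i=1,\dots,M$, then $\mathbb E\max_iU_i\le\ln M$. Applied to (2), it gives, for any data-dependent $f\in\mathcal H$,

$$\mathbb E\big[L(f)-\hat L_n(f)\big]\le\frac\lambda2\,\mathbb EV_p(f)+\frac d{\lambda n}.\tag{3}$$

Define the *optimism* of $p$ by $\Psi(p)=L(h^*)-\mathbb E\min_h\hat L_n(h)$, and write $\Delta_h=L(h)-L(h^*)$.

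**Lemma A.1.** *Let $k\ge36$ be an integer and let $f$ minimize $\hat L_{kn}$. Then*

$$\mathbb E\Delta_f\le\frac6{\sqrt k}\Big(\Psi(p)+\frac{2d}{\tau n}\Big).$$

*Proof.* Let $X_h=\frac\tau2(L(h)-Y_h)\in[-\frac12,\frac12]$. Let $W$ be the sum of $k$ independent copies of $X$, divided by $3\sqrt k$. Put $F(a)=\ln\sum_he^{a_h}$. We first show that

$$\mathbb EF(a+W)\le\mathbb EF(a+X)\quad\text{for every }a\in\mathbb R^{\mathcal H}.\tag{4}$$

Let $\pi$ be the probability vector with $\pi_h\propto e^{a_h}$. For every vector $b$,

$$F(a+b)-F(a)=\langle\pi,b\rangle+\ln\sum_h\pi_he^{b_h-\langle\pi,b\rangle}.$$

Set $U_h=X_h-\langle\pi,X\rangle$, $v_h=\mathbb EU_h^2$ and $v=\sum_h\pi_hv_h$. Then $|U_h|\le1$, $\mathbb EU_h=0$ and $\sum_h\pi_hU_h=0$.

We have $e^t\ge1+t+t^2/3$ on $[-1,1]$ and $\ln(1+t)\ge3t/4$ on $[0,1/3]$. Hence

$$\mathbb EF(a+X)-F(a)\ge\mathbb E\ln\Big(1+\tfrac13\sum_h\pi_hU_h^2\Big)\ge v/4.$$

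In the other direction, $e^t\le1+t+t^2$ on $[-1,1]$ gives

$$\mathbb Ee^{W_h-\langle\pi,W\rangle}\le\Big(1+\frac{v_h}{9k}\Big)^k\le e^{v_h/9}\le1+v_h/4.$$

By Jensen's inequality, $\mathbb EF(a+W)-F(a)\le\ln(1+v/4)\le v/4$. This proves (4).

Take independent copies $W^{(i)},X^{(i)}$ for $i\le n$. Replacing one summand at a time in (4) gives

$$\mathbb EF\Big(a+\sum_iW^{(i)}\Big)\le\mathbb EF\Big(a+\sum_iX^{(i)}\Big).$$

Choose $a_h=-\tau n\Delta_h/2$, use $\max_hb_h\le F(b)\le\max_hb_h+d$, and divide by $\tau n/2$. This yields

$$\mathbb E\max_h\Big[-\Delta_h+\frac{\sqrt k}3\big(L(h)-\hat L_{kn}(h)\big)\Big]\le\Psi(p)+\frac{2d}{\tau n}.$$

Evaluate the bracket at $h=f$. Since $\mathbb E\hat L_{kn}(f)\le\mathbb E\hat L_{kn}(h^*)=L(h^*)$, the left side is at least $(\sqrt k/3-1)\mathbb E\Delta_f\ge(\sqrt k/6)\mathbb E\Delta_f$. ∎

**Proof of Theorem 3.1.** Write $\hat L^{(r)}$ for the estimate $\hat L_n$ in pilot round $r$. The inequalities above apply to each round conditionally on the earlier rounds.

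*Step 1: the pilots have small loss.* Let $\Lambda=\max_{r\le K}L(f_r)$. Inequality (2) with $\lambda=\tau$, and the bound $e^t\le1+2t$ on $[0,1]$, give respectively

$$\mathbb Ee^{\tau n(L(h)/2-\hat L^{(r)}(h))}\le1,\qquad\mathbb Ee^{\tau n(\hat L^{(r)}(h^*)-2L(h^*))}\le1.$$

Because $f_r$ minimizes $\hat L^{(r)}$,

$$L(f_r)/2\le\big[L(f_r)/2-\hat L^{(r)}(f_r)\big]+\big[\hat L^{(r)}(h^*)-2L(h^*)\big]+2\eta.$$

Apply the maximal inequality over $(r,h)$ to the first bracket and over $r$ to the second. Since $K\le N$,

$$\mathbb E\Lambda\le4\eta+\frac{6d}{\tau n}\le10\eta.$$

*Step 2: the envelope has small mass.* Let $P_r=\mathbb E_z\,p_r(z)$, which is nondecreasing in $r$ with $P_1=\tau$. Every pilot has $\rho(f_r,h^*)\le\Lambda+\eta$. The definition of $\theta_S$ therefore gives

$$P_{K+1}-\tau\le\mathbb E_z\max_{r\le K}\ell_{f_r}(z)\le\eta+\theta(\Lambda+\eta).$$

Thus $\mathbb EP_{K+1}\le\tau+12\theta\eta$, which proves the sampling bound.

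*Step 3: the pilots have small variance on average.* For $t\in[0,1]$ and $p\ge\tau$, we have $t^2/p\le t+(t-p)_+/\tau$. Hence

$$V_{p_r}(f_r)\le L(f_r)+(P_{r+1}-P_r)/\tau.$$

The sum over $r$ telescopes, and $\tau K\ge\theta/2$, so

$$\frac1K\sum_{r\le K}\mathbb EV_{p_r}(f_r)\le10\eta+\frac{12\theta\eta}{\tau K}\le34\eta.$$

Since $L(h^*)\le L(f_r)$, inequality (3) with $\lambda=\sqrt{d/(17\eta n)}$ gives

$$\frac1K\sum_{r\le K}\mathbb E\Psi(p_r)\le17\lambda\eta+\frac d{\lambda n}\le9\sqrt{\eta d/n}.$$

*Step 4: optimism decreases as $p$ increases.* Suppose $p\le p'$. A $p$-sample is obtained from a $p'$-sample by retaining each example with probability $p/p'$. Given the $p'$-sample, the $p$-estimate has conditional mean equal to the $p'$-estimate. The minimum is concave, so $\Psi(p')\le\Psi(p)$. With Step 3, this gives $\mathbb E\Psi(p_{K+1})\le9\sqrt{\eta d/n}$.

Finally, apply Lemma A.1 with $k=36K$, conditionally on $p_{K+1}$. The assumption on $n$ gives $d/(\tau n)\le\sqrt{\eta d/n}$. The excess risk is therefore at most $11\sqrt{\eta d/(Kn)}\le67\sqrt{\eta d/T}$. ∎

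### A.2 Tools for the lower bounds

**Lemma A.2.** *Let $w$ be a nonnegative vector and let $\xi$ have i.i.d. $\mathrm{Bernoulli}(q)$ entries, where $0<q\le1/2$. Then $\Pr[\langle w,\xi\rangle\le q\|w\|_1]\ge2^{-7}$.*

*Proof.* Let $k=\lceil1/q\rceil$. Sort $w$ in decreasing order, padding it with zeros if it has fewer than $k$ entries. The first $k$ entries of $\xi$ vanish with probability $(1-q)^k\ge1/8$.

Put $Y=\sum_{i>k}w_i(\xi_i-q)$, which is independent of those entries. Since $q\sum_{i\le k}w_i\ge w_k$, it suffices to prove $\Pr[Y\le w_k]\ge1/16$.

Let $\sigma^2=\mathbb EY^2$. The case $\sigma=0$ is trivial. If $0<\sigma\le w_k$, Cantelli's inequality gives probability at least $1/2$. If $\sigma>w_k$, then $\mathbb EY^4\le3\sigma^4+w_k^2\sigma^2\le4\sigma^4$, and Hölder's inequality gives $\mathbb E|Y|\ge\sigma^3/\sqrt{\mathbb EY^4}\ge\sigma/2$. As $Y$ is centered, its negative part has mean at least $\sigma/4$. Cauchy–Schwarz then gives $\Pr[Y<0]\ge1/16$. ∎

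**Lemma A.3.** *Let $J$ be an integer exceeding a large absolute constant, let $0<q\le1/2$, and let $s$ be an integer with $(\ln J)/q\le s\le\sqrt J$. Put $M=512s$ and $\gamma=\sqrt{\ln J/(32qs)}<1/4$. There are $\xi^1,\dots,\xi^J\in\{0,1\}^M$ such that:*

1. *the entries of each $\xi^j$ have average at least $(1-\gamma/2)q$;*
2. *for every $w\ge0$ with at most $s$ nonzero entries, some $j$ has $\langle w,\xi^j\rangle\le(1-\gamma)q\|w\|_1$.*

*Proof.* Draw all entries independently from $\mathrm{Bernoulli}(q)$. By the Chernoff bound, property 1 fails with probability at most $Je^{-\gamma^2qM/8}=1/J$.

Fix $w\ge0$ with at most $s$ nonzero entries. Let $q'=(1-2\gamma)q$, and let $E$ be the event $\langle w,\xi\rangle\le q'\|w\|_1$. Under $\mathrm{Bernoulli}(q')$ entries, $E$ has probability at least $2^{-7}$ by Lemma A.2. On the support of $w$, the likelihood ratio of the $q'$-law to the $q$-law has second moment at most

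$$\Big(1+\frac{(q-q')^2}{q(1-q)}\Big)^s\le e^{8\gamma^2qs}=J^{1/4}.$$

By Cauchy–Schwarz, $E$ has probability at least $2^{-14}J^{-1/4}$ under the $q$-law. So all $J$ vectors miss $E$ with probability at most $\exp(-2^{-14}J^{3/4})$.

Take a union bound over the $s$-sparse vectors whose entries are multiples of $\gamma/s$ in $[0,2]$. Since $1/\gamma\le4\sqrt s$, there are at most $(3Ms/\gamma)^s=\exp(O(\sqrt J\ln J))$ of them. For large $J$, some outcome therefore has property 1 and handles all these vectors.

Now take any $s$-sparse $w\ge0$ with $\|w\|_1=1$, and round its entries up to the grid to obtain $w'$. Then $\|w'\|_1\le1+\gamma$, and some $j$ satisfies

$$\langle w,\xi^j\rangle\le\langle w',\xi^j\rangle\le(1-2\gamma)(1+\gamma)q\le(1-\gamma)q.\qquad∎$$

The next lemma controls $\theta_S$ at all radii. A *core* consists of a finite probability space $(\Omega,\mu)$, a function $g^*$, and a list $G$ of fewer than $N/2$ functions. All functions map $\Omega$ to $[0,1]$, and we require

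$$\mathbb E_\mu g^*\le\frac\eta4,\qquad\mathbb E_\mu\max_{g\in G}|g-g^*|\le\frac{\theta\eta}4,\qquad\delta:=\min_{g\in G}\mathbb E_\mu(g-g^*)>0.$$

For a weighted list $S$, let $w\in\mathbb R^\Omega$ record its total weight on each point of $\Omega$.

**Lemma A.4.** *For a full-range loss, each core yields an instance whose distribution depends only on $(\Omega,\mu)$ and $\eta$, with the following properties. Every $h\ne h^*$ has $\Delta_h\ge\delta/2$. If the trainer returns $h^*$ on $S$, then*

$$\langle w,g^*\rangle<\langle w,g\rangle\quad\text{for all }g\in G.\tag{5}$$

*Proof.* Give every input the label $y_0$, so that hypotheses can be specified by their losses. Scale $\mu$ by $1-\eta$, and add two inputs $x_1,x_2$ of mass $\eta/2$ each.

Each $g\in G$ gives two hypotheses. Both have loss $g$ on $\Omega$, and their losses on $(x_1,x_2)$ are $(0,1)$ and $(1,0)$. The last hypothesis, $h^*$, has loss $g^*$ on $\Omega$ and $(\frac12,\frac12)$ on $(x_1,x_2)$.

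Then $L(h^*)\le\eta$, and every other $h$ has $\Delta_h\ge(1-\eta)\delta\ge\delta/2$ and $\rho(h,h^*)\ge\eta/2$. Consequently

$$\theta_S\le\frac{\eta/2+\theta\eta/4}{\eta/2}=1+\frac\theta2\le\theta.$$

For any weights on $x_1,x_2$, one of the two hypotheses built from $g$ has no more weighted loss there than $h^*$. Since $h^*$ comes last, it is returned only if (5) holds. ∎

### A.3 Proofs for Section 3.2

Set $J=\lceil N^{3/4}\rceil$, so that $\frac34d\le\ln J\le d$. For large $C_0$, condition (1) forces $N$ to be large and gives

$$\eta^2m\ge C_0d,\qquad1/\eta\le N^{1/9},\qquad4m\le\sqrt J.\tag{6}$$

These inequalities verify the assumptions of Lemma A.3 in each application below. They also show that every class we build has size $O(J/\eta)$, which is less than $N$. By Markov's inequality, $\Pr[|S|>4m]\le1/4$ on every instance.

**Proof of Theorem 3.2(a).** Let $\theta'=\min\{\theta,1/\eta\}\ge2$ and $\alpha=\theta'\eta/8$. Apply Lemma A.3 with $q=1/\theta'$ and $s=4m$.

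Let $\Omega=[M]\cup\{o\}$, with mass $\alpha$ spread uniformly on $[M]$ and mass $1-\alpha$ on $o$. On $[M]$, put $g_j=\xi^j$ and $g^*\equiv(1-\gamma)q$. All these functions vanish at $o$.

We have $\mathbb E_\mu g^*\le\eta/8$ and $\mathbb E_\mu\max_j|g_j-g^*|\le\alpha$. So this is a core, with

$$\delta\ge\alpha q\gamma/2=\eta\gamma/16\ge c\sqrt{\theta'\eta^2d/m}.$$

If $|S|\le4m$, property 2 of Lemma A.3 contradicts (5), however $S$ was chosen. The excess risk is thus at least $\frac34\cdot\frac\delta2$. Finally, $\theta'\eta=\min\{1,\theta\eta\}$. ∎

**Proof of Theorem 3.2(b).** If $1/u\le2\eta$, the claim follows from (a). Otherwise use the same construction with

$$\alpha=\eta/8,\qquad q=1/2,\qquad s=\lceil4\eta um\rceil\le2m.$$

Add to $G$ a function $g_0$ equal to $0$ on $[M]$ and to $2\alpha$ at $o$. Then $\mathbb E_\mu g_0\ge\alpha$, $\mathbb E_\mu g^*\le\alpha/2$, and $\mathbb E_\mu\max_g|g-g^*|\le3\alpha\le\theta\eta/4$. This is a core, with

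$$\delta\ge\alpha\gamma/4\ge c\sqrt{\eta d/(um)}.$$

Suppose that $|S|\le4m$ and that (5) holds. Let $t$ be the number of entries of $S$ in $[M]$. All weights lie in $[1,u]$ and $g^*\ge1/4$ on $[M]$, so

$$t/4\le\langle w,g^*\rangle<\langle w,g_0\rangle\le2\alpha\cdot4mu=\eta um.$$

Hence $t\le s$, and Lemma A.3 again contradicts (5). The conclusion follows as in (a). ∎

**Proof of Theorem 3.2(c).** If $R>1/\eta$, the claim follows from (a). Otherwise $\kappa'=\min\{1,\theta/R\}\ge2\eta$. Put

$$B=2^{13}R,\qquad\alpha=2^{-17}\kappa'\eta,\qquad s=\lceil2^{10}\alpha m\rceil,$$

and apply Lemma A.3 with $q=1/2$. Note that $B\alpha\le\theta\eta/16$.

*Construction.* Let $\mu$ be uniform on a large finite set $\Omega$. Independently for each $b\in[B]$ and $x\in\Omega$, let $\phi_b(x)=0$ with probability $1-\alpha$, and otherwise let $\phi_b(x)$ be uniform in $[M]$. Block $b$ occupies $A_b=\{x:\phi_b(x)\ne0\}$ and contributes the $J$ functions

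$$g_{b,j}(x)=\xi^j_{\phi_b(x)}\ \text{ for }x\in A_b,\qquad g_{b,j}(x)=0\ \text{ otherwise}.$$

Let $g^*\equiv(1-\gamma)\alpha/2$ on all of $\Omega$.

Call the draw *valid* if $\mu(\phi_b=i)\in[(1-\gamma/4)\alpha/M,\ 2\alpha/M]$ for all $b\in[B]$ and $i\in[M]$. For large $|\Omega|$, this has probability at least $3/4$. A valid draw satisfies

$$\mathbb E_\mu\max_{b,j}|g_{b,j}-g^*|\le\alpha/2+2B\alpha\le\theta\eta/4,\qquad\mathbb E_\mu g_{b,j}\ge(1-3\gamma/4)\alpha/2.$$

It is therefore a core, with $\delta\ge\gamma\alpha/8\ge c\sqrt{\kappa'\eta d/m}$.

For every draw, valid or not, form the list of hypotheses as in Lemma A.4, ordered by index. The distribution $\mathcal D$ and the hypothesis $h^*$ do not depend on the draw. A selector is a rule that maps its random seed and past replies to its next call, so we can run it on any list.

*An unseen block defeats a fixed subset.* Call block $b$ *fatal* for $w$ if $\langle w,g_{b,j}\rangle\le\langle w,g^*\rangle$ for some $j$. Fix $w$ with at most $4m$ nonzero entries.

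By Lemma A.2, $w(A_b)\le\alpha w(\Omega)$ with probability at least $2^{-7}$. By Markov's inequality, $A_b$ contains more than $s$ support points of $w$ with probability at most $2^{-8}$. If the first event holds and the second does not, apply Lemma A.3 to the image of $w|_{A_b}$ under $\phi_b$. It gives a $j$ with

$$\langle w,g_{b,j}\rangle\le\tfrac12(1-\gamma)\,w(A_b)\le\langle w,g^*\rangle.$$

Thus the blocks are fatal for $w$ independently, each with probability at least $2^{-8}$.

*Adaptivity.* Split the blocks into $8R$ groups of $2^{10}$. Choose a group $\Gamma$ uniformly, independently of the draw and of the selector. The replies come from at most $R$ groups, so they meet $\Gamma$ with probability at most $1/8$.

Run the selector a second time, with the same seed, after deleting the hypotheses of $\Gamma$. Deleting a hypothesis that is not returned does not change a reply. The two runs therefore coincide whenever the first avoids $\Gamma$.

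Given $\Gamma$, the output $S'$ of the second run is independent of $(\phi_b)_{b\in\Gamma}$. The probability that $|S'|\le4m$ and no block of $\Gamma$ is fatal for it is at most $(1-2^{-8})^{1024}<1/8$. By (5), the first run satisfies

$$\Pr[f=h^*\text{ and }|S|\le4m]\le1/4.$$

The draw is invalid with probability at most $1/4$. It is valid with $|S|>4m$ with probability at most $1/4$. Hence, with probability at least $1/4$, the draw is valid and $f\ne h^*$. Some valid draw then has excess risk at least $\delta/8$. ∎

**Proof of Theorem 3.3.** The largest of the three values of $\kappa'$ in Theorem 3.2 is at least $\kappa/3$. This gives the lower bound.

For the upper bound, suppose first that $\kappa=1$, and train once on $m$ unweighted i.i.d. examples. Apply (3) with $p\equiv1$, $n=m$ and $\lambda=\sqrt{d/(\eta m)}\le1$. Since $\mathbb E\hat L_m(f)\le L(h^*)$,

$$\mathbb E\Delta_f\le\frac\lambda2(\eta+\mathbb E\Delta_f)+\frac d{\lambda m}.$$

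Hence $\mathbb E\Delta_f\le3\sqrt{\eta d/m}$.

If $\kappa<1$, run EnvS with

$$\tau=\kappa,\qquad K=\lfloor\theta/\kappa\rfloor,\qquad n=\lfloor m/(481\kappa K)\rfloor.$$

The weights are at most $1/\kappa\le u$. Since $2<\theta/\kappa<R$, we have $K\ge\theta/(2\tau)$ and $K+1\le R$. Also $K\le1/\eta\le N$.

Using $\kappa K\le\theta<1/\eta$, condition (1) and $\kappa\ge\theta\eta$, we get

$$n\ge\frac m{962\kappa K}\ge\frac d{\theta\eta^3}\ge\frac d{\tau^2\eta}.$$

So Theorem 3.1 applies. The expected number of examples in all calls is at most $13\kappa\cdot37Kn\le m$. Since $T\ge m/(26\kappa)$, the excess risk is at most $67\sqrt{26\kappa\eta d/m}$. ∎

**Proof of Theorem 3.4.** Let $\kappa'=\min\{1,\theta/R\}$. With $u=\infty$ and $R\le1/\eta$ we have $\kappa\le2\kappa'$, so Theorem 3.3 gives the upper bound. For the lower bound, put

$$B=8R,\qquad\alpha=\kappa'\eta/64,\qquad\gamma=\sqrt{\ln J/(8\alpha m)}.$$

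By (6), $\gamma\le1/2$.

*Construction.* The inputs form two large finite sets $\Omega_0$ and $\Omega_1$, carrying uniform masses $1-\eta$ and $\eta$. All labels are $0$, so a classifier equals its loss function.

Independently for each $b\in[B]$, choose a set $A_b\subseteq\Omega_0$ that contains each point independently with probability $\alpha$, and a uniform string $c_b\in\{0,1\}^{\Omega_1}$. Block $b$ consists of $J$ classifiers. Each equals $c_b$ on $\Omega_1$, has independent fair bits on $A_b$, and vanishes elsewhere.

Choose $b^*$ uniformly. Append a last classifier $h^*$, generated like the members of block $b^*$ except that its bits on $A_{b^*}$ have mean $(1-\gamma)/2$.

Put $\alpha'=(1-\eta)\alpha$. As $|\Omega_0|,|\Omega_1|\to\infty$, the following hold up to errors that vanish in probability.

- $L(h^*)=\eta/2+(1-\gamma)\alpha'/2<\eta$, and every other classifier has excess risk $\gamma\alpha'/2$.
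- The $J$ members of block $b^*$ are at distance $\alpha'/2$ from $h^*$. They differ from it only on $A_{b^*}$, which has mass $\alpha'$.
- The other classifiers are at distance at least $\eta/2$ from $h^*$. All disagreement lies in $\Omega_1\cup\bigcup_bA_b$, which has mass at most $\eta+B\alpha$.

Therefore $\theta_S\le2+2B\alpha/\eta+o(1)\le2+\theta/4+o(1)$, and $2+\theta/4<\theta$. For large enough sets, with probability at least $3/4$ the draw is an instance in which every $h\ne h^*$ has

$$\Delta_h\ge\gamma\alpha/8\ge c\sqrt{\kappa'\eta d/m}.$$

Call such a draw valid.

*A fixed call rarely finds $h^*$.* Fix a weighted list of at most $4m$ examples, and let $t$ be the number of its distinct points in $A_{b^*}$. Let $E$ be the event that $h^*$ has strictly smaller weighted loss than all $J$ members of its block.

If the bits of $h^*$ were fair, symmetry would give $E$ probability at most $1/J$ given $A_{b^*}$. The likelihood ratio of the $t$ relevant bits has second moment $(1+\gamma^2)^t$. Cauchy–Schwarz and Jensen's inequality give

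$$\Pr[E]\le\sqrt{\frac{\mathbb E(1+\gamma^2)^t}{J}}\le\sqrt{\frac{(1+\alpha\gamma^2)^{4m}}J}\le J^{-1/4}.$$

*Adaptivity.* Consider three runs with the same seed: the true run, a second run without $h^*$, and a third run without $h^*$ and block $b^*$.

The second run is independent of $b^*$, so it receives a member of that block with probability at most $R/B=1/8$. Otherwise it coincides with the third run. Given $b^*$, the calls of the third run are independent of block $b^*$ and of $h^*$.

The true run makes the same calls as the second, up to and including the first call answered by $h^*$, and that call must satisfy $E$. Hence the probability that the true run receives $h^*$ while using at most $4m$ examples in total is at most

$$\frac18+RJ^{-1/4}\le\frac18+N^{1/9-3/16}\le\frac14.$$

The draw is invalid with probability at most $1/4$. By Markov's inequality, it is valid and the run uses more than $4m$ examples with probability at most $1/4$. So some valid instance has $\Pr[f\ne h^*]\ge1/4$, which proves the lower bound. ∎
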